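\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\prob}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How deep must automatic model training look ahead?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AutoBCT algorithm of Cironis, Palczewski and Aivaliotis represents the score of a model as a Gaussian combination of $J$ basis functions of $p$ hyperparameters. It ends training when no plan of at most $N$ further epochs is profitable. We find the depth $N$ at which this decision becomes safe. For polynomial, spline or analytic bases and $N\ge p+2$, the expected regret of the returned model is bounded uniformly over all Gaussian priors for the score. For $2\le N\le p+1$ and sufficiently rich bases, including both bases used in AutoBCT, the worst regret over priors with standard deviation at most $S$ has exact order $(\log S)^{(p+2-N)/2}$. The critical depth therefore does not grow with $J$, although a uniformly accurate value function requires depth $J+1$. The upper bound rests on an inequality for Gaussian random fields: up to a term caused by noise, $p+1$ adaptive evaluations collect a fixed fraction of the value of perfect information.
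\end{abstract}

\section{Introduction}

A system that tunes hyperparameters has to decide when further training is no longer worth its price. The Bayes-optimal decision solves a dynamic programme with an unbounded horizon. In practice one looks a few epochs ahead and stops if nothing profitable is in sight. Since nested simulation has a cost exponential in the depth, it matters how small the depth can be.

Cironis, Palczewski and Aivaliotis \cite{CPA} call this procedure the \emph{relaxed method} and build their algorithm AutoBCT on it. They point out that it may stop too early. They also report that depth $2$ worked in an example with one hyperparameter but was unreliable with two, where they recommend depth $4$ \cite[Section 4.2.4]{CPA}. Between these experiments the number $p$ of hyperparameters rose from $1$ to $2$, and the number $J$ of basis functions rose from $4$ to $10$. We ask which of these two numbers determines the depth that is needed.

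\subsection{Main contribution}

We call a depth \emph{safe} if the expected gap between the best score and the score of the returned model is bounded over all Gaussian priors for the score. Uniformity is the natural requirement for AutoBCT, whose value function is computed once and then used with different priors. Our results are as follows.
\begin{enumerate}
\item Depth $p+2$ is safe for every polynomial, spline or analytic basis, whatever its size. If an epoch has price $\kappa$ and the score is observed with error of standard deviation $\sigma$, the expected regret is at most a multiple, depending on the basis only, of
\[
\kappa+\sigma\big/\sqrt{\log(e+\sigma/\kappa)}
\]
(Theorem \ref{thm:upper}).
\item For the two bases of \cite{CPA}, and for cubic polynomials in any dimension, this order is exact and depth $p+1$ is not safe. Each missing level of depth, down to depth $2$, costs a factor of order $\sqrt{\log S}$, where $S$ is the prior standard deviation (Theorem \ref{thm:lower}).
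\item The truncated value function has uniformly bounded error if and only if the depth is at least $J+1$ (Proposition \ref{prop:value}). So the first result cannot be obtained by estimating that error.
\end{enumerate}
For the bases in \cite{CPA}, the critical depths are $3$ and $4$.

The number $p+2$ has a simple heuristic explanation. Suppose that an improvement on the current model requires a deviation of $z$ standard deviations. A smooth field on a $p$-dimensional set offers up to about $z^p$ essentially disjoint ways for this to happen, whereas $k$ observations can detect only about $z^{k-1}$ of them. Thus $p+1$ epochs are needed for exploration, and one more to train the selected model. The main work is to show that $p+1$ observations always suffice (Theorem \ref{thm:info}). The prior may be degenerate, and its mean and variance may range over arbitrarily many scales. We construct a search in which each observation lowers the dimension of the set of candidates by one.

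\subsection{Related literature}

The value of perfect information \cite{Howard} bounds the gain from any sampling plan. The gain from one observation is the knowledge gradient \cite{FPD}. It is well known that this can be far smaller, so that myopic rules stop prematurely \cite{FP,Hay}. The noise term in our bounds measures that effect. The threshold $p+2$ has a different source, as it comes from priors against which the noise is negligible.

Multi-step lookahead for Bayesian optimisation is developed in \cite{GOL,Jiang}, and in \cite{Astudillo} for unknown costs. Yue and Al Kontar \cite{YK} ask how far one should look ahead, and choose the horizon by weighing its benefit against model error. The closest guarantees for stopping known to us are those of Xie et al.\ \cite{Xie} and Vu et al.\ \cite{Vu}. The former prove that a one-step rule is no worse than stopping at once. The latter prove, for freeze--thaw optimisation, that a two-step correction is no worse than a one-step rule. These results cover other classes of priors than ours, and they compare a rule with a shallower one. Comparison with the optimal rule is available when the myopic stopping region cannot be left \cite{Hay,Vu}. We compare a rule of fixed depth with perfect information, without such a condition. We know of no earlier result which identifies the depth needed for this.

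The factor $z^p$ above comes from the tube method for Gaussian maxima \cite{Hotelling,AT}, which suggested our counterexample. The upper bound uses the quasi-convex decomposition of Kurdyka and Parusi\'nski \cite{Kurdyka,KP} and the penalisation behind Ekeland's variational principle \cite{Ekeland}. The proof that the relaxed method terminates is the usual rolling-horizon argument; compare \cite{Hay,Xie}.

\subsection{Paper structure}

Section \ref{sec:problem} recalls the model and states the results. Section \ref{sec:search} constructs the search on which the upper bounds rest. Section \ref{sec:examples} treats particular bases. Appendix \ref{app:def} lists the facts on definable sets that we use, Appendix \ref{app:aux} contains Gaussian estimates, and the proofs are in Appendix \ref{app:proofs}.

\section{Stochastic control problem}\label{sec:problem}

\subsection{Model overview}

We use the model of \cite{CPA} with constant error variances, as in its experiments. The expected score and cost of hyperparameters $u\in\U$ are
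\[
H(u)=\alpha^T\phi(u),\qquad T(u)=\beta^T\psi(u),
\]
where $\phi=(\phi_1,\dots,\phi_J)^T$ and $\psi$ are known, and $\alpha,\beta$ are independent Gaussian vectors whose covariance matrices may be singular. An epoch with control $u_n$ reveals
\[
h_{n+1}=H(u_n)+\sigma\epsilon_{n+1},\qquad t_{n+1}=T(u_n)+\sigma_T\eta_{n+1}.
\]
Here $\sigma,\sigma_T>0$, and the errors are standard normal and independent of each other and of $\alpha,\beta$. Controls are adapted to the filtration $(\F_n)$ of the observations. The conditional laws of $\alpha$ and $\beta$ are Gaussian, and their means and covariances form the state $x_n$. In a state $x$ we write $m(u,x)$ for the mean of $H(u)$, and $c(u,x)$ for the mean of $t_1^+$ under the control $u$. We abbreviate $m_n(u)=m(u,x_n)$.

For $\gamma>0$, the value function is
\[
V(x)=\sup_{(u_n),\,\tau\ge1}E\Big[H(u_{\tau-1})-\gamma\sum_{n=1}^\tau t_n^+\ \Big|\ x_0=x\Big].
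\]
Let $V_N$ be the same supremum over $\tau\le N$. By \cite[Section 2.4]{CPA}, $V_N$ increases to $V$, and $V_N(x)=\sup_u\mathcal V_N(x,u)$, where $V_0=-\infty$ and
\[
\mathcal V_N(x,u)=-\gamma c(u,x)+E\big[\max\big(m_1(u),V_{N-1}(x_1)\big)\,\big|\,x_0=x,\ u_0=u\big].
\]
The \emph{relaxed method of depth $N$} takes $u_n$ to be a maximiser of $\mathcal V_N(x_n,\cdot)$ and stops at
\begin{equation}\label{eq:stop}
\tau=\inf\{n\ge1:\ m_n(u_{n-1})\ge V_N(x_n)\}.
\end{equation}
This is AutoBCT with exact computations and no damping, run either on the fly with depth $N$ or with a precomputed map of $V_{N-1}$. Its expected regret is
\[
\Reg_N(x_0)=E\big[\max_{u\in\U}H(u)-H(u_{\tau-1})\big].
\]

\subsection{Technical details}

The following assumption holds throughout.
\begin{itemize}
\item[\textbf{(A)}] $\U$ is a compact subanalytic set of dimension at most $p$. The functions $\phi$ and $\psi$ are continuous, and the graph of $\phi$ is subanalytic.
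\end{itemize}
On $\U=[0,1]^p$ this covers polynomials, continuous splines and all functions analytic near the cube, such as Fourier features and Gaussian radial basis functions. Finite unions of cubes are allowed, so hyperparameters with finitely many values do not count towards $p$. By induction and dominated convergence, $\mathcal V_N$ is continuous. Hence Borel maximisers exist, and our results hold for any choice of them.

Unless stated otherwise, $C$ denotes a positive constant that depends on $\U$ and $\phi$ only and may change from line to line. We put
\[
S(x)=\max_u\sqrt{\Var(H(u)\mid x_0=x)},\qquad \bar c(x)=\max_u c(u,x),
\]
and
\[
f(g)=g+\frac{\sigma}{\sqrt{\log(e+\sigma/g)}},\qquad g>0.
\]
The function $f$ is increasing and $f(g)/g$ is decreasing.

\subsection{Value of information}

Let $K_k(x)$ be the supremum of $E[H(u_k)\mid x_0=x]$ over adapted controls $u_0,\dots,u_k$. This is the best expected score after $k$ free epochs. Dynamic programming \cite{BS} gives
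\begin{equation}\label{eq:K}
K_0(x)=\max_u m(u,x),\qquad K_{k+1}(x)=\max_uE[K_k(x_1)\mid x_0=x,\ u_0=u].
\end{equation}
The sequence $K_k$ is non-decreasing and bounded by $K_\infty(x):=E[\max_uH(u)\mid x_0=x]$. The gains over a current choice $u^\circ\in\U$ are
\[
G_k(x,u^\circ)=K_k(x)-m(u^\circ,x),\qquad 0\le k\le\infty.
\]
After an epoch with control $u^\circ$, the conditional variance of $H(u^\circ)$ is at most $\sigma^2$. The next theorem therefore applies whenever a stopping decision is made.

\begin{theorem}\label{thm:info}
Suppose that $\Var H(u^\circ)\le\sigma^2$ in the state $x$. Let $1\le k\le p+1$, and let $g>0$ satisfy $G_k(x,u^\circ)\le g$. Then
\[
G_\infty(x,u^\circ)\le C f(g)\,\big[\log(e+S(x)/g)\big]^{(p+1-k)/2}.
\]
\end{theorem}

\begin{remark}
The constant does not depend on $\sigma$, and exact observations are at least as useful as noisy ones. Letting $\sigma\to0$, we see that for exact observations and known $H(u^\circ)$,
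\[
G_{p+1}\le G_\infty\le C\,G_{p+1}\qquad\text{for every Gaussian law of }\alpha.
\]
\end{remark}

\subsection{The critical depth}

Let $\Upsilon(y)=E(y+\sigma_T\eta_1)^+$ and $c^*=E\max_u\Upsilon(T(u))$. The number $c^*$ is positive and finite, and it does not depend on the prior for the score.

\begin{theorem}\label{thm:upper}
For $N\ge2$ and every prior $x_0$, the relaxed method stops almost surely, and
\[
\Reg_N(x_0)\le Cf(\gamma c^*)\Big[\log\Big(e+\frac{S(x_0)}{\gamma c^*}\Big)\Big]^{(p+2-N)^+/2}.
\]
In particular, $\Reg_N(x_0)\le Cf(\gamma c^*)$ for $N\ge p+2$.
\end{theorem}

A converse must exclude bases which, for instance, ignore some of the hyperparameters. We use the following condition, verified in Section \ref{sec:examples}.
\begin{itemize}
\item[\textbf{(R)}] The span of $\phi_1,\dots,\phi_J$ contains functions $q_0,\dots,q_{p+1}$ such that $q=(q_1,\dots,q_{p+1})^T$ satisfies $|q|=q_0$ on $\U$, the function $q_0$ has a zero in $\U$, and $\{q(u)/q_0(u):q_0(u)>0\}$ has positive surface measure in the unit sphere of $\R^{p+1}$.
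\end{itemize}

\begin{theorem}\label{thm:lower}
Assume (R), and suppose that $T$ is a known constant, so that each epoch has expected price $\kappa=\gamma c^*$. The suprema below are over Gaussian priors for the score.
\begin{enumerate}
\item For $2\le N\le p+1$,
\[
\sup_{S(x_0)\le S}\Reg_N(x_0)\asymp(\log S)^{(p+2-N)/2}\qquad\text{as }S\to\infty,
\]
with constants that may depend on the basis, $\kappa$ and $\sigma$.
\item For $N\ge p+2$ there is $c_N>0$, depending on $N$ only, such that
\[
c_Nf(\kappa)\le\sup\Reg_N(x_0)\le Cf(\kappa).
\]
\end{enumerate}
\end{theorem}

The value function has a different threshold.

\begin{proposition}\label{prop:value}
Let $J\ge2$, let $\phi_1,\dots,\phi_J$ be linearly independent, and fix the prior for the cost. Then $V-V_N$ is bounded over all Gaussian priors for the score if and only if $N\ge J+1$.
\end{proposition}

\begin{remark}
Since $V\le K_\infty$, the regret bounds $E(V(x_\tau)-m_\tau(u_{\tau-1}))^+$, the value forfeited by stopping early. In the other direction, Lemma \ref{lem:compare} gives $V\ge K_\infty-C(\sigma+\gamma\bar c)$. So in Theorem \ref{thm:lower}(1) the relaxed method also falls unboundedly short of the optimal objective. For $N\ge p+2$ our guarantee concerns premature stopping. We do not claim a uniform bound on the cost incurred before $\tau$.
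\end{remark}

\section{Searching for an improvement}\label{sec:search}

This section shows how $p$ epochs can locate an unlikely improvement. The remaining epoch in Theorem \ref{thm:info} is used to test the candidate.

\subsection{Notation}

Fix $x$ and $u^\circ$ as in Theorem \ref{thm:info}. Write $\alpha=\mu+\Sigma^{1/2}Z$ with $Z$ standard normal in $\R^J$. Then
\[
H(u^\circ)=m_\circ+v_\circ^TZ,\qquad D(u):=H(u)-H(u^\circ)=b(u)+v(u)^TZ,
\]
where $|v_\circ|\le\sigma$. Put $s(u)=|v(u)|$ and $z(u)=b(u)^-/s(u)$, with $z(u)=0$ if $s(u)=0$. We call $u$ \emph{visible} if $s(u)\ge2\sigma(1+z(u))$.

For $z_1\ge z_0\ge1$, let $\U_1$ be the compact set of visible $u$ with $z_0\le z(u)\le z_1$. We assume that it is not empty, as otherwise there is nothing to search for. To $u\in\U_1$ we attach the vector $z(u)v(u)/s(u)$, which is the most likely value of $Z$ subject to $D(u)\ge0$. These vectors form a compact set $W\subset\R^J$ of dimension at most $p$. For $w\in W$, let $a(w)$ be the largest value of $s(u)/(2z(u))$ among the $u\in\U_1$ attached to $w$, and let $u(w)$ attain it. The function $a$ is upper semicontinuous, $a\ge\sigma$, and
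\begin{equation}\label{eq:D}
D(u(w))=2a(w)\,w^T(Z-w)=a(w)\big(|Z|^2-|w|^2-|Z-w|^2\big).
\end{equation}
Moreover, $\max_{\U_1}D^+=\max_{w\in W}D(u(w))^+$.

We regard $\mu,\Sigma^{1/2},u^\circ,\sigma,z_0,z_1$ as parameters. The sets $W$ and the functions $a$ then form globally subanalytic families (see Appendix \ref{app:def} for the terminology). All constants below are uniform in these parameters.

\subsection{The core}

Define a metric on $\R^J$ and a logarithmic weight on $W$ by
\[
\rho(w,w')=|w-w'|+\big||w|^2-|w'|^2\big|,\qquad \ell(w)=\log a(w)-|w|^2/2.
\]
We discard the candidates that are outweighed by their neighbours. What remains is the \emph{core}
\[
W^*=\{w\in W:\ \ell(w')\le\ell(w)+\rho(w,w')/4\text{ for all }w'\in W\}.
\]
The cores are non-empty and compact, and they form a definable family. For $w,w'\in W^*$ we have $|\ell(w)-\ell(w')|\le\rho(w,w')/4$, and hence
\begin{equation}\label{eq:a}
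a(w')\ge e^{-3\rho(w,w')/4}a(w).
\end{equation}
Given $A\ge1$, let
\[
\cB(w)=\{y\in\R^J:\ |y-w|\le1,\ A\le|y|^2-|w|^2\le A+1\}.
\]

\begin{lemma}\label{lem:core}
The core has the following properties.
\begin{enumerate}
\item If $z_0\ge A+1$, there is a finite set $\cN\subset W^*$ such that the sets $\cB(w)$, $w\in\cN$, are disjoint and
\[
E\max_{\U_1}D^+\le Ce^{A/2}\sum_{w\in\cN}a(w)\,\prob(Z\in\cB(w)).
\]
\item For every $r>0$ there is $\Lambda(r)<\infty$ such that every connected subset of a core with Euclidean diameter at most $r$ has $\rho$-diameter at most $\Lambda(r)$.
\end{enumerate}
\end{lemma}

By the first assertion, it is enough to find $w$ approximately on the event $\{Z\in\cB(w)\}$. By the second, the level $|w|^2$ changes little along short paths in the core.

\subsection{Slicing}

By \eqref{eq:D}, an epoch with control $u(y)$ measures $|Z|^2-|Z-y|^2$, up to noise. Locally in the core, this is a measurement of the distance from the \emph{landmark} $y$. The next lemma says that one such measurement removes one dimension, provided that the landmark is chosen correctly from a bounded list.

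\begin{lemma}\label{lem:slice}
Let $j,r\ge1$. Let $(X_\pi)$ be a definable family of non-empty compact sets of dimension at most $j$, each contained in a core. There exist constants $n$ and $R'$, points $y_1,\dots,y_n\in X_\pi$ depending definably on $\pi$, and a definable family of non-empty compact sets $X_{\pi,i,P}\subset X_\pi$ of dimension at most $j-1$, indexed by $\pi$, by $i\le n$ and by polynomials $P$ of degree at most $2$, with the following property.

For every $\pi$ and $w\in X_\pi$ there is $i\le n$ such that $X_{\pi,i,P}$ contains a point within $\rho$-distance $R'$ of $w$ whenever
\begin{equation}\label{eq:P}
P(\cdot)+|\cdot-\,y_i|^2\text{ is $1$-Lipschitz for }\rho,\qquad |P(w)|\le r(|w-y_i|+r).
\end{equation}
\end{lemma}

\subsection{The search algorithm}

Start with the family of cores and $R_p=0$. For $j=p,\dots,1$, apply Lemma \ref{lem:slice} to the current family with $r=2(R_j+1)$. Put $n_j=n$ and $R_{j-1}=R_j+R'$, and pass to the new family. The last family has dimension zero, so its sets have at most $n_0$ points for some constant $n_0$. None of these constants depends on the parameters. We may therefore now fix
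\[
R=R_0,\qquad A=1+R+(R+1)^2,\qquad z_0=A+1.
\]

Algorithm \ref{alg} uses $k\le p$ epochs and guesses the remaining $p-k$ distances. Its labels are fixed in advance, so each choice of labels gives an admissible strategy. The algorithm serves only to bound $K_{k+1}$ from below, and the relaxed method never has to run it.

\begin{algorithm}[ht]
\caption{Search with $k$ epochs}\label{alg}
\KwIn{labels $i_j\in\{1,\dots,n_j\}$ for $0\le j\le p$, and integers $d_j\in[0,2z_1]$ for $k<j\le p$}
$X_\pi\gets W^*$\;
\For{$j=p,\dots,1$}{
$y\gets$ the landmark $y_{i_j}$ of $X_\pi$\;
\eIf{$j>k$}{$P(w)\gets d_j^2-|w-y|^2$\;}
{train with $u(y)$ and record the score $h$\;
$P(w)\gets 2y^T(w-y)+A+(m_\circ+v_\circ^Tw-h)/a(y)$\;}
$X_\pi\gets X_{\pi,i_j,P}$\;}
$\hat w\gets$ the $i_0$-th point of $X_\pi$ in lexicographic order (the last, if there are fewer)\;
\Return{$\hat u=u(\hat w)$}
\end{algorithm}

\begin{proposition}\label{prop:search}
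For $0\le k\le p$ and $z_1\ge z_0$, there is a choice of labels for which
\[
E\max_{\U_1}D^+\le Cz_1^{p-k}\,E\,D(\hat u)^+.
\]
\end{proposition}

\section{Examples}\label{sec:examples}

In each example, $q/q_0$ is an inverse stereographic projection $(1-|\zeta|^2,2\zeta)/(1+|\zeta|^2)$, with $\zeta$ covering an open subset of $\R^p$. This gives (R).

\subsection{Cubic polynomials}

Suppose that the span contains all polynomials of total degree at most $3$ on $[0,1]^p$. In this section, subscripts denote the coordinates of $u$. Take
\[
q_0=u_1(1+|u|^2),\qquad q=u_1\,(1-|u|^2,\ 2u),\qquad\zeta=u.
\]
The critical depth is $p+2$, whatever other subanalytic functions are added to the basis. The case $p=1$ is the one-dimensional basis of \cite[Appendix D]{CPA}. There the stopping decision needs depth $3$, and the value function needs depth $5$.

\subsection{The two-dimensional basis of AutoBCT}

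Put $y_i=u_i-1/2$. This basis consists of $1$, $y_1y_2$, and the powers $y_1^i,y_2^i$ for $1\le i\le4$. Take
\[
q_0=y_1^2+y_2^2+y_1^4,\qquad q=(y_1^2-y_2^2-y_1^4,\ 2y_1y_2,\ 2y_1^3),\qquad \zeta=(y_2/y_1,\ y_1).
\]
The stopping decision needs depth $4$, and the value function needs depth $11$.

Depth $4$ is the one recommended in \cite{CPA} on empirical grounds. This agreement should be read with care. Our statements concern the worst prior and our constants are not explicit, so they do not predict the outcome of a particular experiment.

\subsection{Continuous bases}

Continuity of $\phi$ cannot replace (A). Compose the cubic basis in $d$ variables with a continuous map of $[0,1]$ onto $[0,1]^d$. With constant cost, the problem depends on $\U$ only through $\phi(\U)$. We obtain a model with one hyperparameter whose critical depth is $d+2$.

\appendix

\section{Definable sets}\label{app:def}

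The globally subanalytic sets form the o-minimal structure $\R_{\rm an}$, which contains all compact subanalytic sets. It is polynomially bounded: every globally subanalytic function of one variable is $O(y^n)$ as $y\to\infty$, for some $n$. Adding the exponential function gives the o-minimal structure $\R_{\rm an,exp}$; see \cite{DM} for these facts. The word \emph{definable} refers to this larger structure. A family $(X_\pi)$ is definable, or globally subanalytic, if the set $\{(\pi,w):w\in X_\pi\}$ is. Both classes of sets are closed under first-order definitions.

We use the following standard facts \cite{vdD,DM}.
\begin{itemize}
\item A definable family splits into finitely many definable families of $C^1$ cells, which are embedded submanifolds. In particular, its finite members have bounded cardinality.
\item Points of non-empty members can be chosen definably, and definable maps are Borel. We choose $u(w)$ in this way.
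\item Closures and definable images do not increase dimension. For non-empty $X$, the frontier $\partial X=\overline X\setminus X$ has smaller dimension than $X$.
\end{itemize}

We also use the quasi-convex decomposition, in its form with parameters.

\begin{theorem}[Kurdyka and Parusi\'nski {\cite[Section 1]{KP}}]\label{thm:KP}
There is $L=L(J)$ such that every definable family of subsets of $\R^J$ splits into finitely many definable families with the following property. Any two points $w,w'$ of a member of one of these families are joined, within that member, by an arc of length at most $L|w-w'|$.
\end{theorem}

Polynomial boundedness enters only through the next lemma.

\begin{lemma}\label{lem:growth}
Let $(F_\pi)$ be a globally subanalytic family of positive functions on subsets of $\R$, and let $d>0$. The compact intervals $I$ on which some $F_\pi$ is defined and satisfies $F_\pi(y+d)\ge2F_\pi(y)$ whenever $y,y+d\in I$ have bounded length.
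\end{lemma}

\begin{proof}
Otherwise such intervals exist for every length $l>0$. Let $\Theta(l)$ be the infimum of $F_\pi(y+l)/F_\pi(y)$ over all $\pi$ and $y$ for which $[y,y+l]$ has the stated property. Then $\Theta$ is globally subanalytic and $\Theta(nd)\ge2^n$ for every integer $n\ge1$. This contradicts polynomial boundedness.
\end{proof}

\section{Auxiliary estimates}\label{app:aux}

Let $\chi_k$ be the norm of a standard normal vector in $\R^k$, and let $\xi$ be a standard normal variable. Integration of the density gives, with constants depending on $k$,
\begin{equation}\label{eq:Psi}
\Psi_k(z):=E(\chi_k-z)^+\asymp E[\chi_k-z;\ z\le\chi_k\le z+1]\asymp(1+z)^{k-3}e^{-z^2/2},\qquad z\ge0.
\end{equation}
We put $\Psi(z)=E(\xi-z)^+=\Psi_1(z)/2$.

\begin{lemma}\label{lem:compare}
For $k\ge0$,
\[
K_k(x)-(k+1)\gamma\bar c(x)\le V_{k+1}(x)\le K_k(x)-\gamma\min_uc(u,x).
\]
Moreover, $K_J\ge K_\infty-C\sigma$.
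\end{lemma}

\begin{proof}
By \eqref{eq:K}, $K_k$ is attained by controls that use the scores only. They are independent of $\beta$ and $(\eta_n)$, so each epoch has expected cost at most $\bar c(x)$. Taking $\tau=k+1$ gives the first inequality. For the second, note that $u_{\tau-1}$ is $\F_k$-measurable if $\tau\le k+1$, and that the first epoch is always paid for.

Finally, choose at most $J$ points whose feature vectors form a basis of the span of $\phi(\U)$. Interpolating one observation at each of them gives $\hat H$ with $E\max|\hat H-H|\le C\sigma$. Selecting a maximiser of $\hat H$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:point}
In the notation of Section \ref{sec:search}, suppose that $G_1(x,u^\circ)\le g$ with $g>0$. Fix $u\in\U$ and drop it from the notation. Then $b^+\le g$, and
\[
s\Psi(z)\le Cg\ \text{ if $u$ is visible},\qquad s\le C(1+z)^2f(g)\ \text{ otherwise}.
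\]
In both cases $ED^+\le Cf(g)$.
\end{lemma}

\begin{proof}
We have $b^+\le G_0\le g$, so assume $s>0$. Consider one epoch at $u$ or one at $u^\circ$, and let $\tilde s$ be the larger of the two standard deviations of $E[D\mid\F_1]$. Selecting the better of $u$ and $u^\circ$ afterwards shows that
\[
g\ge E(b+\tilde s\xi)^+\ge\tilde s\,\Psi(sz/\tilde s).
\]

Suppose that $u$ is visible. After an epoch at $u$, the estimator $h_1-m_\circ$ of $D$ has mean square error at most $2\sigma^2$. Therefore
\[
\tilde s^2\ge s^2-2\sigma^2\ge s^2\Big(1-\frac1{2(1+z)^2}\Big).
\]
It follows that $\tilde s\ge s/\sqrt2$ and $(sz/\tilde s)^2\le z^2+1$. By \eqref{eq:Psi}, $s\Psi(z)\le Cg$.

Suppose that $u$ is not visible. We have $s^2=\Cov(D,H(u))-\Cov(D,H(u^\circ))$, and either observation has standard deviation at most $s+2\sigma\le4\sigma(1+z)$. Hence $\tilde s\ge s^2/(8\sigma(1+z))$. Put $y=\sigma(1+z)^2/s$, so that $y\ge1/2$. Then $sz/\tilde s\le8y$ and $\tilde s\ge\sigma/(8y^2)$, which gives
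\[
g\ge\frac{\sigma\Psi(8y)}{8y^2}\ge\sigma e^{-Cy^2}.
\]
Thus $\log(e+\sigma/g)\le Cy^2$, and the bound on $s$ follows.

The last assertion holds because $ED^+\le b^++s\Psi(z)$ and $(1+z)^2\Psi(z)$ is bounded.
\end{proof}

\begin{lemma}\label{lem:directions}
Suppose that $H(u)=m_0(u)+\nu(u)^TZ$, with $Z$ standard normal in $\R^d$, and let $k\le d$. For any controls there are a $\sigma$-algebra $\mathcal G\supset\F_k$ and $\mathcal G$-measurable orthonormal vectors $e_1,\dots,e_k$ with the following properties. The variables $\xi_i=e_i^TZ$ are $\mathcal G$-measurable, independent and standard normal. The span of the $e_i$ contains $\nu(u_0),\dots,\nu(u_{k-1})$. Given $\mathcal G$, the vector $Z-\sum_i\xi_ie_i$ is standard normal on the orthogonal complement of this span.
\end{lemma}

\begin{proof}
Start with the $\sigma$-algebra generated by $\beta$ and all the errors, which is independent of $Z$. At step $i$, choose measurably a unit vector $e_i$, orthogonal to its predecessors, such that $\nu(u_{i-1})$ lies in the span of $e_1,\dots,e_i$. Then reveal $\xi_i$, which determines $h_i$. The claims follow by induction, since orthogonal components of a standard normal vector are independent.
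\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:core}]
\emph{Assertion 1.} Let $y\in\R^J$, $w\in W$ and $\delta=|y|^2-|w|^2$. If $\delta>|y-w|^2$, then $\rho(y,w)\le\delta+\sqrt\delta\le(3\delta+1)/2$. Consequently, in all cases,
\[
a(w)\big(\delta-|y-w|^2\big)^+e^{-|y|^2/2}
=e^{\ell(w)}\big(\delta-|y-w|^2\big)^+e^{-\delta/2}\le Ce^{\ell(w)-\rho(y,w)/4}.
\]
For fixed $y$, the last expression attains its maximum over $w\in W$. By the triangle inequality, every maximiser lies in $W^*$.

Let $\cN$ be a maximal subset of $W^*$ with pairwise $\rho$-distances greater than $3$. It is finite, and the sets $\cB(w)$, $w\in\cN$, are disjoint. Every point of $W^*$ is within $\rho$-distance $3$ of $\cN$, and $\ell$ is $\frac14$-Lipschitz on $W^*$. So \eqref{eq:D} gives
\begin{equation}\label{eq:sum}
E\max_{\U_1}D^+\le C\sum_{w\in\cN}e^{\ell(w)}\int e^{-\rho(y,w)/4}\,dy.
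\end{equation}

Fix $w$, put $z=|w|$, and write $y=w+\theta w/z+\zeta$ with $\zeta\perp w$. Then $\delta=2z\theta+\theta^2+|\zeta|^2$. For $|\theta|\le z/2$ we have $\partial\delta/\partial\theta\ge z$, so this region contributes at most $(8/z)\int e^{-|\zeta|/4}d\zeta$ to the integral. The rest contributes at most $\int_{|y-w|>z/2}e^{-|y-w|/4}dy$. The integral in \eqref{eq:sum} is thus at most $C/z$.

On the other hand, let $|\zeta|\le1/2$. As $\theta$ runs over $[0,1/2]$, the quantity $\delta$ covers $[A,A+1]$, because $z\ge A+1$. Its derivative there is at most $3z$. So $\cB(w)$ has volume at least $1/(Cz)$, and
\[
a(w)\,\prob(Z\in\cB(w))\ge\frac{e^{-A/2}e^{\ell(w)}}{Cz}.
\]
Together with \eqref{eq:sum}, this proves the assertion.

\emph{Assertion 2.} Let $X\subset W^*$ be connected with diameter at most $r$, and fix $w\in X$. The set $I=\{|w'|^2:w'\in X\}$ is an interval. For $y\in I$ choose $w_y\in X$ with $|w_y|^2=y$. Define
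\[
F(y)=\max\{a(w'):\ w'\in W,\ |w'-w|\le r,\ |w'|^2=y\}
\]
whenever the set is non-empty. This definition involves neither $W^*$ nor $X$. As $w$ and the parameters vary, the functions $F$ therefore form a globally subanalytic family.

For $y\in I$, every $w'$ in the maximum satisfies $\rho(w',w_y)\le2r$. Since $w_y\in W^*$, we get
\[
a(w_y)\le F(y)\le e^{r/2}a(w_y).
\]
If $y,y+d\in I$ and $d>0$, then $\ell(w_y)\le\ell(w_{y+d})+(r+d)/4$, that is, $a(w_{y+d})\ge e^{(d-r)/4}a(w_y)$. For $d=3r+4$ we obtain $F(y+d)\ge2F(y)$. By Lemma \ref{lem:growth}, the length of $I$ has a bound that depends on $r$, $\U$ and $\phi$ only. The $\rho$-diameter of $X$ is at most $r$ plus this length.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slice}]
Split the family into $C^1$ cells. On the cells of dimension $j$, let $\Pi_w$ be the orthogonal projection onto the tangent space at $w$. With $L$ from Theorem \ref{thm:KP}, split these cells into finitely many definable families on whose members $\|\Pi_w-\Pi_{w'}\|\le1/(2L)$. Then apply Theorem \ref{thm:KP} to these families. For each $\pi$ this gives pieces $E_1,\dots,E_n$, some possibly empty, where $n\ge1$ does not depend on $\pi$.

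Let $M_i$ be the interior of $E_i$ relative to its cell. Choose $y_i\in M_i$ definably, or $y_i\in X_\pi$ if $M_i$ is empty. Let $X'$ be the closure of $(X_\pi\setminus\bigcup_iM_i)\cup\bigcup_i\partial M_i$, and put
\[
X_{\pi,i,P}=X'\cup\{y_i\}\cup\overline{\partial\{w\in M_i:P(w)<0\}}.
\]
These sets are non-empty, compact, contained in $X_\pi$, and of dimension at most $j-1$.

For $w\in M_i$, join $y_i$ to $w$ by an arc $\omega$ in $E_i$ of length at most $L|w-y_i|$, parametrised by length. Almost everywhere, $|(I-\Pi_w)\dot\omega|=|(\Pi_\omega-\Pi_w)\dot\omega|\le1/(2L)$. Integration gives $|(I-\Pi_w)(w-y_i)|\le|w-y_i|/2$, and hence
\begin{equation}\label{eq:chord}
|\Pi_w(w-y_i)|\ge|w-y_i|/2.
\end{equation}

Now fix $w\in X_\pi$. If $w\in X'$, any $i$ will do. Otherwise choose $i$ with $w\in M_i$, and let $P$ satisfy \eqref{eq:P}. Put
\[
d=|w-y_i|,\qquad\Lambda_1=\Lambda(4r),\qquad d_*=2r+\Lambda_1.
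\]
If $d\le d_*$, the arc above and Lemma \ref{lem:core}(2) give $\rho(w,y_i)\le\Lambda(Ld_*)$, and we are done.

Let $d>d_*$. By \eqref{eq:chord}, the gradient $\nabla$ of the function $|\cdot-\,y_i|$ on $M_i\setminus\{y_i\}$ has norm at least $1/2$. Apply Peano's theorem to the continuous vector field $\nabla/|\nabla|^2$. It gives a maximal integral curve $\omega$ with
\[
\omega(0)=w,\qquad|\dot\omega|\le2,\qquad|\omega(\theta)-y_i|=d+\theta.
\]
Suppose that this curve is not defined on all of $[-r,r]$. It then has a limit at an end of its interval of definition that lies in $[-r,r]$. The limit differs from $y_i$ because $d>r$, so by maximality it belongs to $\partial M_i\subset X'$. By Lemma \ref{lem:core}(2), it is within $\rho$-distance $\Lambda_1$ of $w$.

Otherwise $\omega([-r,r])$ lies in $M_i$ and has $\rho$-diameter at most $\Lambda_1$. From \eqref{eq:P},
\begin{align*}
P(\omega(r))&\le r(d+r)-2dr-r^2+\Lambda_1=\Lambda_1-dr<0,\\
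P(\omega(-r))&\ge-r(d+r)+2dr-r^2-\Lambda_1=r(d-2r)-\Lambda_1>0.
\end{align*}
So the curve meets $\partial\{w'\in M_i:P(w')<0\}$. The lemma holds with $R'=\max(\Lambda_1,\Lambda(Ld_*))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:search}]
Fix $w\in\cN$, and suppose that $Z\in\cB(w)$ and $|\epsilon_1|,\dots,|\epsilon_k|\le1$. We claim that some choice of labels returns $\hat w$ with $\rho(w,\hat w)\le R$. We show by induction that the labels can be chosen so that the set at the start of step $j$ contains a point $w_j$ with $\rho(w,w_j)\le R_j$. Initially $w_p=w$.

Choose $i_j$ for $w_j$ as in Lemma \ref{lem:slice}. Let $y$ be the landmark, $d=|w_j-y|$ and $r=2(R_j+1)$. It is enough to verify \eqref{eq:P} at $w_j$.

If $j>k$, take $d_j=\lfloor d\rfloor\le2z_1$. Then $P+|\cdot-\,y|^2$ is constant and $|P(w_j)|\le2d$.

If $j\le k$, then $P(w')+|w'-y|^2$ equals $|w'|^2+v_\circ^Tw'/a(y)$ plus a constant. This is $1$-Lipschitz for $\rho$, as $|v_\circ|\le\sigma\le a(y)$. Let $\epsilon$ be the error in the observed score. By \eqref{eq:D},
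\[
P(w_j)=\big(|w_j|^2+A-|Z|^2\big)+\big(|Z-y|^2-|w_j-y|^2\big)+\frac{v_\circ^T(w_j-Z)-\sigma\epsilon}{a(y)}.
\]
Both $|Z-w_j|$ and the absolute value of the first bracket are at most $R_j+1=r/2$. Since $r\ge2$,
\[
|P(w_j)|\le\frac r2+\Big(dr+\frac{r^2}4\Big)+\frac r2+1\le r(d+r).
\]
This completes the induction. Choosing $i_0$ to select $w_0$ proves the claim.

For these labels, \eqref{eq:D}, \eqref{eq:a} and the choice of $A$ give
\[
D(\hat u)\ge a(\hat w)\big(A-R-(R+1)^2\big)=a(\hat w)\ge e^{-3R/4}a(w).
\]
The sets $\cB(w)$ are disjoint and the errors are independent of $Z$. Therefore
\[
\sum_{\text{labels}}E\,D(\hat u)^+\ge e^{-3R/4}\,\prob(|\epsilon_1|\le1)^k\sum_{w\in\cN}a(w)\,\prob(Z\in\cB(w)).
\]
There are at most $Cz_1^{p-k}$ choices of labels. The result follows from Lemma \ref{lem:core}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
We have $G_\infty=E\max_uD(u)$. Let $S=S(x)$ and $z_1^2=z_0^2+4\log(e+S/g)$. We divide $\U$ into three parts.

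If $z(u)>z_1$, then $D(u)\le2S|Z|1_{\{|Z|>z_1\}}$. The expectation of this bound is at most $CSe^{-z_1^2/4}\le Cg$.

If $z(u)\le z_1$ and $u\notin\U_1$, then $u$ is not visible or $z(u)<z_0$. As $G_1\le G_k\le g$, Lemma \ref{lem:point} gives $s(u)\le C(1+z(u))^2f(g)$ in either case. Hence
\[
D(u)\le g+s(u)\big(|Z|-z(u)\big)^+\le Cf(g)(1+|Z|)^3,
\]
and the expectation of this bound is at most $Cf(g)$.

For $\U_1$, use Proposition \ref{prop:search} with $k-1$ epochs. The variance of $H(u^\circ)$ is still at most $\sigma^2$ in the state $x_{k-1}$. So Lemma \ref{lem:point} applies in that state, with $u=\hat u$ and with $g'=g+G_1(x_{k-1},u^\circ)$ in place of $g$. By \eqref{eq:K}, $Eg'\le g+G_k(x,u^\circ)\le2g$. Thus
\[
E\,D(\hat u)^+\le C\,Ef(g')\le Cf(g)\,Eg'/g\le2Cf(g).
\]
It follows that $E\max_{\U_1}D^+\le Cz_1^{p+1-k}f(g)$. Adding the three estimates completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
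Put $Y_0=V_N(x_0)$ and
\[
Y_n=\max\big(m_n(u_{n-1}),V_N(x_n)\big)-\gamma\sum_{i=1}^nt_i^+,\qquad n\ge1.
\]
On $\{\tau>n\}$ the maximum equals $V_N(x_n)=\mathcal V_N(x_n,u_n)$. As $V_{N-1}\le V_N$, the process $Y_{n\wedge\tau}$ is a submartingale. The maximum is bounded by the martingale $K_\infty(x_n)$, so
\[
\gamma E\sum_{n=1}^\tau t_n^+\le K_\infty(x_0)-V_N(x_0)<\infty.
\]
On the other hand, $t_n\ge\min_uT(u)+\sigma_T\eta_n$, so the sum diverges almost surely on $\{\tau=\infty\}$. Hence $\tau<\infty$ almost surely.

Let $k=\min(N-1,p+1)$. By \eqref{eq:stop} and Lemma \ref{lem:compare},
\[
m_\tau(u_{\tau-1})\ge V_{k+1}(x_\tau)\ge K_k(x_\tau)-(p+2)\gamma\bar c(x_\tau).
\]
We may therefore apply Theorem \ref{thm:info} to $(x_\tau,u_{\tau-1})$ with $g=\gamma c^*+(p+2)\gamma\bar c(x_\tau)$. We have $S(x_\tau)\le S(x_0)$ and $g\ge\gamma c^*$, which bounds the logarithm. Also $\bar c(x_\tau)\le E[\max_u\Upsilon(T(u))\mid\F_\tau]$, so
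\[
Ef(g)\le f(\gamma c^*)\,\frac{Eg}{\gamma c^*}\le(p+3)f(\gamma c^*).
\]
It remains to note that $\Reg_N(x_0)=E\,G_\infty(x_\tau,u_{\tau-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bounds are given by Theorem \ref{thm:upper}. For the lower bounds, normalise the functions in (R) so that $\max q_0=1$.

\emph{The first epoch.} Consider a prior for which $m_0\le0$, $H$ vanishes at a zero of $q_0$, and $K_{N-1}(x_0)\le\theta\kappa$ with $\theta<1/2$. Then $K_k\ge0$ in all subsequent states. Training once at that zero shows that $V_N(x_0)\ge-\kappa$. Let $u_0$ be the first control of the relaxed method. We have $m_1(u_0)\le K_{N-2}(x_1)$, and $V_{N-1}(x_1)\le K_{N-2}(x_1)-\kappa$ by Lemma \ref{lem:compare}. Hence
\[
0\le E\max\big(m_1(u_0),V_{N-1}(x_1)\big)\le EK_{N-2}(x_1)-E\min\big(m_1(u_0)^-,\kappa\big).
\]
The first term on the right is at most $\theta\kappa$. The variable $m_1(u_0)$ is Gaussian with mean $m_0(u_0)\le0$, so the second expectation is at least $\frac12\min(|m_0(u_0)|,\kappa)$. Therefore
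\begin{equation}\label{eq:first}
|m_0(u_0)|\le2\theta\kappa.
\end{equation}
By Lemma \ref{lem:compare} again,
\begin{equation}\label{eq:tau1}
\tau=1\quad\text{whenever}\quad K_{N-1}(x_1)-m_1(u_0)\le\kappa.
\end{equation}

\emph{Assertion 1.} Fix a small $\theta<\min(1/2,\sigma/(2\kappa))$. For $z\ge2$ and $Z$ standard normal in $\R^{p+1}$, let
\[
H(u)=\lambda\big(q(u)^TZ-zq_0(u)\big),\qquad\lambda=\theta\kappa/\Psi_{N-1}(z).
\]
Then $S(x_0)=\lambda$. This is a continuous function of $z$, and $\log\lambda\sim z^2/2$ as $z\to\infty$. Apply Lemma \ref{lem:directions} with $k=N-1$. As $|q|=q_0\le1$,
\[
\max_uE[H(u)\mid\mathcal G]\le\lambda\big(|(\xi_1,\dots,\xi_{N-1})|-z\big)^+.
\]
Thus $K_{N-1}(x_0)\le\lambda\Psi_{N-1}(z)=\theta\kappa$. By \eqref{eq:first}, the standard deviation $s_0=\lambda q_0(u_0)$ of $H(u_0)$ satisfies $s_0\le2\theta\kappa/z\le\sigma/z$.

Let $Y=h_1-m_0(u_0)=\lambda q(u_0)^TZ+\sigma\epsilon_1$. Given $\F_1$, the vector $Z$ has the law of $\bar Z+BZ'$, where $Z'$ is standard normal, $\|B\|\le1$, and
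\[
|\bar Z|=\frac{s_0|Y|}{s_0^2+\sigma^2}\le\frac1z\qquad\text{on }\{|Y|\le\sigma\}.
\]
On this event, Lemma \ref{lem:directions} applied to $Z'$, together with \eqref{eq:Psi}, gives
\[
K_{N-1}(x_1)\le\lambda\Psi_{N-1}(z-1/z)\le C\theta\kappa.
\]
Also $-m_1(u_0)\le s_0(z+1)\le4\theta\kappa$ there. If $\theta$ is small enough, independently of $z$, then \eqref{eq:tau1} shows that $\tau=1$ on $\{|Y|\le\sigma\}$.

By (R), there is $\delta>0$ such that $\Omega=\{q(u)/q_0(u):q_0(u)\ge\delta\}$ has positive surface measure. Suppose that $Z/|Z|\in\Omega$ and $z\le|Z|\le z+1$. Then
\[
\max_uH(u)-H(u_0)\ge(\lambda\delta-s_0)(|Z|-z).
\]
Moreover $|\lambda q(u_0)^TZ|\le2\sigma$, so $\prob(|Y|\le\sigma\mid Z)\ge\prob(1\le\epsilon_1\le3)$. The regret is never negative, and $|Z|$ is independent of $Z/|Z|$. For large $z$, \eqref{eq:Psi} therefore gives
\[
\Reg_N(x_0)\ge\frac{\lambda\Psi_{p+1}(z)}{C}=\frac{\theta\kappa}C\,\frac{\Psi_{p+1}(z)}{\Psi_{N-1}(z)}\asymp z^{p+2-N}\asymp(\log\lambda)^{(p+2-N)/2}.
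\]

\emph{Assertion 2.} Let $\theta=\prob(\xi\ge2)/10$ and $l=\log(e+\sigma/(\theta\kappa))$. Take
\[
H(u)=\lambda q_0(u)(\xi-1),\qquad\lambda=\max\big(\theta\kappa,\ \sigma/\sqrt{2Nl}\big).
\]
We claim that $K_N(x_0)\le\theta\kappa$. If $\lambda=\theta\kappa$, this follows from $K_\infty(x_0)=\lambda\Psi(1)$. Otherwise, under any controls, the martingale $\bar\xi_n=E[\xi\mid\F_n]$ has conditionally Gaussian increments with variances at most $\lambda^2/\sigma^2=1/(2Nl)$. Hence
\[
E(\bar\xi_N-1)^+\le Ee^{2l(\bar\xi_N-1)}\le e^{-l},
\]
and $K_N(x_0)\le\lambda e^{-l}\le\theta\kappa$.

By \eqref{eq:first}, $\lambda q_0(u_0)\le2\theta\kappa$, so $E|m_1(u_0)|\le4\theta\kappa$. Also $EK_{N-1}(x_1)\le\theta\kappa$. Markov's inequality and \eqref{eq:tau1} give $\prob(\tau>1)\le5\theta$. On $\{\tau=1\}$ the regret equals
\[
\lambda\big[(\xi-1)^+-q_0(u_0)(\xi-1)\big].
\]
This is at least $\lambda/2$ on $\{\xi\ge2\}$ if $q_0(u_0)\le1/2$, and on $\{\xi\le0\}$ otherwise. Both events have probability at least $10\theta$. We conclude that $\Reg_N(x_0)\ge5\theta\lambda/2\ge c_Nf(\kappa)$.
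\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Lemma \ref{lem:compare} gives
\[
K_\infty-C(\sigma+\gamma\bar c)\le V_{J+1}\le V\le K_\infty,
\]
which settles the case $N\ge J+1$. For $N\le J$ we have $V_N\le K_{J-1}$, so it is enough to show that $K_\infty-K_{J-1}$ is unbounded.

Let $\alpha=\lambda Z$ with $Z$ standard normal in $\R^J$, and apply Lemma \ref{lem:directions} with $k=J-1$. Given $\mathcal G$, we have $Z=y+\xi e$, where $y$ and the unit vector $e$ are known, $|y|\le|Z|$, and $e^T\phi(u_0)=0$. Put
\[
\Delta(y,e)=E\max_u(y+\xi e)^T\phi(u)-\max_uy^T\phi(u),
\]
with the expectation over $\xi$ only. The function $e^T\phi$ has a zero but, by linear independence, does not vanish identically. The convex function of $\xi$ under the expectation thus has different slopes at $+\infty$ and $-\infty$, so $\Delta(y,e)>0$.

The function $\Delta$ is continuous. The pairs $(y,e)$ for which $|y|\le1$, $|e|=1$ and $e^T\phi$ has a zero in $\U$ form a compact set, on which $\Delta\ge\delta$ for some $\delta>0$. Consequently $K_\infty-K_{J-1}\ge\lambda\delta\,\prob(|Z|\le1)$, which tends to infinity with $\lambda$.
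\end{proof}

\end{document}
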